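# The Size of Propagation Models for Supertree Construction: the Exponent is 7/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A supertree combines rooted triples and fans on $n$ species into one phylogenetic tree. Moore and Prosser showed that constraint propagation builds such a tree without search, using a model with $O(n^4)$ elementary inferences. We determine how large a model of this kind has to be. Our models are systems of inference rules that depend only on $n$, are told which triples and fans are present, and run to a fixed point. They include unit propagation on CNF formulas with arbitrary auxiliary variables. We show that propagating the lower bounds of the ultrametric matrix, with $n-1$ values per entry, requires size $\Theta(n^4)$. Nevertheless, a different model of size $O(n^{7/2}\sqrt{\log n})$ builds a supertree or proves that none exists. This exponent is optimal: for every $\varepsilon>0$, any model that decides compatibility has size $\Omega(n^{7/2-\varepsilon})$, even if there are no fans.

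## 1. Introduction

Large phylogenies are assembled from smaller ones. The small trees are broken into statements about three species at a time, and we then look for a *supertree* in which all of these statements hold. Imperative algorithms for this task go back to Aho, Sagiv, Szymanski and Ullman (1981) and to Ng and Wormald (1996). For rooted triples on $n$ species, the algorithm of Henzinger, King and Warnow (1999) takes $O(n^3)$ time, which is linear in the number of possible triples.

Gent, Prosser, Smith and Wei (2003) proposed a declarative alternative, in which the tree is an ultrametric matrix of constrained variables. Moore and Prosser (2008) proved that propagating the lower bounds of these variables solves the problem. Their algorithm, CPBuild, takes $O(n^4)$ time, since it may examine every three species at every depth. Its attraction is that the same inferences can be combined with side constraints and used during search. Their work leaves open whether the quartic cost belongs to their propagator, to the ultrametric model, or to propagation itself.

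We answer this question for models that are fixed in advance, measuring cost by the total size of their inference rules. The quartic cost belongs to the ultrametric model, and no encoding of its lower bound propagation is asymptotically smaller. A different model has size $O(n^{7/2}\sqrt{\log n})$ and still delivers a supertree in its lower bounds. Our main result is that no model improves on the exponent $7/2$, whatever its variables mean. We know of no earlier upper bound below $n^4$, and no earlier lower bound above $n^3$, the number of inputs.

Section 2 defines the models and the problem. Section 3 reviews earlier lower bounds and treats the ultrametric constraint. Section 4 presents the smaller model, and Section 5 proves that its exponent is optimal.

## 2. Background

In this section we define propagation networks and express CPBuild as one.

### 2.1 Propagation Networks

**Definition 1.** *A* network *is a finite set of* atoms *together with* rules *$h_1\wedge\dots\wedge h_j\to g$, where $j\ge0$. The $h_i$ are the* premises *and $g$ is the* head*. Some atoms are designated* inputs*, and another atom $\bot$ denotes failure. The* closure *$cl(I)$ of a set $I$ of inputs is the least set of atoms that contains $I$ and is closed under the rules. The* size *of the network is the number of occurrences of atoms in its rules.*

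Rules may depend on each other cyclically. A network is a Horn formula, so its closure can be computed in linear time (Dowling & Gallier, 1984). Conversely, unit propagation on any CNF formula is a network of proportional size. Its atoms are the literals, each clause infers a literal from the negations of the others, and complementary literals give $\bot$. Long clauses are handled by sharing the conjunctions of their prefixes and suffixes.

A network is in *normal form* if no input is a head and, for every other atom $g$, the premises of all rules with head $g$ lie in a set $pre(g)$ of at most two atoms. We then call the non-input atoms *gates*. A network of size $S$ can be put in normal form with $O(S)$ gates. To do so, give each input that occurs in a rule an internal copy, and use new atoms to split conjunctions and alternatives two at a time.

### 2.2 The Supertree Problem

Trees are rooted, their leaves are a set $X$ of $n$ species, and their internal nodes have at least two children. We write $mrca$ for the most recent common ancestor. A tree *displays* the *triple* $(ab)c$ if $mrca(a,b)$ is strictly below $mrca(a,c)$. It displays the *fan* $(abc)$ if all three pairs have the same mrca. A set of triples and fans is *compatible* if some tree displays all of them.

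**Definition 2.** *A network whose inputs are the triples and fans on $X$* decides compatibility *if, for every set $I$ of inputs, $\bot\in cl(I)$ exactly when $I$ is incompatible.*

Thus one network serves all instances on $X$, and it draws no inference from the absence of an input. The same is true of a constraint model to which further triples may be posted during search.

A *dating* of a tree labels its internal nodes with integers that strictly increase away from the root. Let $M_{ab}$ be the date of $mrca(a,b)$. The symmetric matrix $M$ is *ultrametric*, meaning that $M_{ab}\ge\min(M_{ac},M_{cb})$ for distinct $a,b,c$. Every ultrametric integer matrix comes from a dated tree (Gusfield, 1997).

Let the atom $\mathsf G_t(a,b)=\mathsf G_t(b,a)$ stand for $M_{ab}\ge t$, where $1\le t\le n$. The lower bound propagation of CPBuild amounts to the following $O(n^4)$ rules.

$$\mathsf G_t(a,c)\wedge \mathsf G_t(c,b)\to \mathsf G_t(a,b)\tag{1}$$

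$$(ab)c\wedge \mathsf G_{t-1}(a,c)\to \mathsf G_t(a,b)\tag{2}$$

$$(abc)\wedge \mathsf G_t(a,c)\to \mathsf G_t(a,b)\tag{3}$$

$$\to \mathsf G_1(a,b),\qquad \mathsf G_{t+1}(a,b)\to \mathsf G_t(a,b),\qquad \mathsf G_n(a,b)\to\bot\tag{4}$$

The next lemma restates Moore and Prosser's observation that the lower bounds form a solution.

**Lemma 1.** *Suppose a set of atoms contains $I$, omits $\bot$, and is closed under (1)–(4). Let $M_{ab}$ be the largest $t$ for which it contains $\mathsf G_t(a,b)$. Then $M$ is the matrix of a dated tree that displays $I$.*

*Proof.* By (4) the entries lie in $\{1,\dots,n-1\}$. Rule (1) makes $M$ ultrametric, rule (2) gives $M_{ab}>M_{ac}$ for each triple, and rule (3) makes the three entries of each fan equal. □

## 3. The Ultrametric Constraint

We first show that rule (1) has no smaller encoding.

### 3.1 Previous Work on the Size of Propagation

Bessiere, Katsirelos, Narodytska and Walsh (2009) related CNF decompositions to monotone circuits. Their conversion loses a polynomial factor, so we work directly with networks, which are cyclic monotone circuits. The approximation method (Razborov, 1985; Alon & Boppana, 1987) extends to these. For example, detecting a triangle requires size $\Omega(n^3/\log^4n)$ (Karchmer, 1993; Cavalar & Oliveira, 2025). For supertrees, Bodirsky and Mueller (2011) proved that no fixed Datalog program decides the compatibility of triples. That result does not restrict networks whose atoms have arbitrary meanings depending on $n$.

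Rule (1) resembles the Boolean matrix product, whose monotone complexity is cubic (Paterson, 1975; Mehlhorn & Galil, 1976). That bound does not apply directly, because our network is free to infer any consequence of symmetry and transitivity.

### 3.2 A Tight Lower Bound

**Definition 3.** *Consider a network with inputs $\mathsf G_t(a,b)$ for $2\le t\le d$. For a symmetric matrix $M$ with entries in $\{1,\dots,d\}$, let $cl(M)$ be the closure of the inputs that are true in $M$. The network* propagates the ultrametric constraint *if every $cl(M)$ is closed under (1), and no new input atom is derived when $M$ is ultrametric.*

We use the inequality of Bonami (1970): a polynomial $f$ of degree two in independent uniform signs satisfies $\|f\|_4\le3\|f\|_2$.

**Theorem 1.** *For $n\ge3$ and $d\ge2$, the smallest network that propagates the ultrametric constraint has size $\Theta(n^3d)$.*

*Proof.* Rule (1) gives the upper bound. For the lower bound, put the network in normal form and fix $t\in\{2,\dots,d\}$.

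Choose $\chi\in\{-1,1\}^X$ uniformly. Let $M^\chi$ be the ultrametric matrix with entry $t$ where $\chi_a=\chi_b$ and $t-1$ elsewhere. For an atom $g$, let $Z_g$ be the event $g\notin cl(M^\chi)$, and let $\pi_g$ be its probability. Call the pair $ab$ *tight* for $g$ if
$$\Pr[Z_g\text{ and }\chi_a=\chi_b]\le\pi_g/4 .$$
Let $M^{acb}$ have entry $t$ at $ac$ and $cb$, and $t-1$ elsewhere.

Suppose $\chi_a\ne\chi_b$, and let $c$ be a third species. The internal copy of $\mathsf G_t(a,b)$ lies in $cl(M^{acb})\setminus cl(M^\chi)$. Follow its derivation from $M^{acb}$ backwards, always choosing a premise outside $cl(M^\chi)$. This walk ends at the input $\mathsf G_t(a,c)$ or $\mathsf G_t(c,b)$. The pair $ab$ is tight for the first atom and not for the last. So some step goes from a gate $g$ for which it is tight to an atom $h\in pre(g)$ for which it is not. Charge $(ab,c)$ to $(g,h)$.

We bound the expected charge on $(g,h)$. Suppose $y$ pairs are tight for $g$, and let $f$ be the sum of $\chi_a\chi_b$ over them. The inequalities of Hölder and Bonami give
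$$y\pi_g/2\le|\mathbb E[f\,1_{Z_g}]|\le3\sqrt y\,\pi_g^{3/4},$$
so $y\le36/\sqrt{\pi_g}$.

Next, suppose $ab$ is not tight for $h$, and that $e$ species $c$ satisfy $h\in cl(M^{acb})$. If $\chi_a=\chi_b=\chi_c$ for one of them, then $h\in cl(M^\chi)$. Hence $\pi_h/4<2^{-e-1}$, that is, $e<\log_2(2/\pi_h)$.

A charge requires both $Z_g$ and $Z_h$, which occur together with probability at most $\sqrt{\pi_g\pi_h}$. The expected charge on $(g,h)$ is therefore at most $36\sqrt{\pi_h}\log_2(2/\pi_h)=O(1)$. The expected total charge is $\binom n2(n-2)/2$, so $\Omega(n^3)$ gates $g$ are charged for some $\chi$.

Each such gate is derived from the constant matrix $t$ and not from the constant matrix $t-1$. Different values of $t$ therefore use different gates. □

For $d=n-1$ the size is $\Theta(n^4)$. To do better we must change what the dates mean.

## 4. Supertree Construction

We now choose a dating in which most dates can only label very unbalanced nodes. At such a date, one of the three species in a rule can be replaced by a set from a small family.

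### 4.1 Dates and Cover-Free Families

At each internal node $v$ choose a *heavy* child with the most leaves (Sleator & Tarjan, 1983). The leaves below its other children are the *light leaves* of $v$. Let $L_t$ be twice the largest power of two that divides $t$. The choice of labels below is similar to one made by Schieber and Vishkin (1988).

**Lemma 2.** *Every tree has a dating in $\{1,\dots,n-1\}$ such that each node dated $t$ has fewer than $L_t$ light leaves.*

*Proof.* Suppose $v$ has $i$ leaves and its heavy child has $j$. Among the integers $n-i+1,\dots,n-j$, give $v$ a date $t$ that is divisible by the highest power of two. Every child has at most $j$ leaves, so any internal child gets a later date. These $i-j$ consecutive integers include no multiple of $L_t$, so $i-j<L_t$. □

**Definition 4** (Kautz & Singleton, 1964)**.** *A family $\mathcal Y$ of nonempty subsets of $X$ is* $L$-cover-free *if, whenever $|A|\le L$ and $b\notin A$, some $Y\in\mathcal Y$ contains $b$ and is disjoint from $A$.*

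The following construction is standard.

**Lemma 3.** *For $L\ge1$ there is an $L$-cover-free family of $O(L^2\log n)$ sets with total cardinality $O(nL\log n)$.*

*Proof.* Form each set by including each species independently with probability $1/(L+1)$. One set serves a given pair $(A,b)$ with probability at least $1/(e(L+1))$, and there are at most $(n+1)^{L+1}$ pairs. So $O(L^2\log n)$ sets serve them all with probability at least $3/4$. Markov's inequality bounds the total cardinality with the same probability. Empty sets are discarded. □

Put $\Lambda=\sqrt{n/\log n}$. If $L_t\le\Lambda$, let $\mathcal Y_t$ be an $L_t$-cover-free family from Lemma 3, using the same family for equal values of $L_t$. Otherwise let $\mathcal Y_t$ be the family of singletons.

### 4.2 The Model

Consider a tree dated as in Lemma 2. If $a$ is a light leaf of a node $v$ dated $t$, let $A_t(a)$ be the set of leaves of the child of $v$ that contains $a$, and let $B_t(a)$ be the set of all light leaves of $v$. If there is no such node, let both sets be $X$. We add the following atoms to those of Section 2.2.

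| Atom | Meaning |
|---|---|
| $\mathsf A_t(a,b)$, $\mathsf B_t(a,b)$ | $b$ belongs to $A_t(a)$, respectively $B_t(a)$ |
| $\mathsf A_t(a,Y)$, $\mathsf B_t(a,Y)$ | $Y$ meets $A_t(a)$, respectively $B_t(a)$ |
| $\mathsf T(a,Y,c)$ | $(ab)c$ is displayed for some $b\in Y$ |
| $\mathsf F(a,Y,c)$ | $(abc)$ is displayed for some $b\in Y$ |

The network consists of the rules (4) and those of Figure 1, for $1\le t<n$, $Y\in\mathcal Y_t$ and distinct $a,b,c$. The rules R1 do not mention $t$, and are included once for each family.

| | Rule |
|---|---|
| R1 | $(ab)c\to\mathsf T(a,Y,c)$ and $(abc)\to\mathsf F(a,Y,c)$, for $b\in Y$ |
| R2 | $\mathsf G_{t+1}(a,b)\to\mathsf A_t(a,Y)$, for $b\in Y$ |
| R3 | $\mathsf G_{t+1}(a,c)\wedge\mathsf A_t(c,Y)\to\mathsf A_t(a,Y)$ |
| R4 | $\mathsf G_t(a,c)\wedge\mathsf T(a,Y,c)\to\mathsf A_t(a,Y)$ |
| R5 | $\mathsf G_{t+1}(a,c)\wedge\mathsf F(a,Y,c)\to\mathsf A_t(a,Y)$ |
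| R6 | $\mathsf G_t(a,c)\wedge\mathsf F(a,Y,c)\wedge\mathsf A_t(c,Y)\to\mathsf B_t(a,Y)$ |
| R7 | $\bigwedge_{Y\ni b}\mathsf A_t(a,Y)\to\mathsf A_t(a,b)$ and $\bigwedge_{Y\ni b}\mathsf B_t(a,Y)\to\mathsf B_t(a,b)$ |
| R8 | $\mathsf A_t(a,b)\to\mathsf B_t(a,b)$ |
| R9 | $\mathsf G_t(a,b)\wedge\mathsf A_t(a,b)\wedge\mathsf B_t(b,a)\to\mathsf G_{t+1}(a,b)$ |

Figure 1: Rules that replace (1)–(3).

**Lemma 4.** *If $I$ is compatible then $\bot\notin cl(I)$.*

*Proof.* Date a tree that displays $I$ as in Lemma 2. We check that every rule preserves truth in this tree. This is immediate for (4), R1 and R8. For R7 it follows from Definition 4, since each of $A_t(a)$ and $B_t(a)$ either is $X$ or has fewer than $L_t$ members.

For R2–R6 we may assume that $a$ is a light leaf of a node $v$ dated $t$, as otherwise the head is true. Then $M_{ab}>t$ implies $b\in A_t(a)$. This proves R2, R4 and R5. In R3 we have $A_t(c)=A_t(a)$.

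In R6 the species $c$ lies below $v$. If it is light at $v$, then $A_t(c)\subseteq B_t(a)$. If it lies below the heavy child, then the member of $Y$ that completes the fan lies below a third child of $v$, and so belongs to $B_t(a)$.

For R9, suppose $M_{ab}=t$. If $a$ is light at $mrca(a,b)$, then $b\notin A_t(a)$. Otherwise $b$ is light there and $a\notin B_t(b)$. In both cases a premise is false. □

**Lemma 5.** *Every closure $cl(I)$ is closed under (1)–(3).*

*Proof.* We use induction on the date in the head. Date 1 is trivial. Assume the claim for date $t$, and suppose the premises of a rule with head $\mathsf G_{t+1}(a,b)$ have been derived. By (4) and the inductive hypothesis, $\mathsf G_t$ has been derived for all three pairs from $a,b,c$. By R9 it suffices to derive $\mathsf A_t(a,b)$ and $\mathsf B_t(b,a)$.

For rule (1), R2 gives $\mathsf A_t(c,Y)$ for every $Y\ni b$, and then R3 and R7 give $\mathsf A_t(a,b)$. For rule (2), the same atom follows from R1, R4 and R7. In both cases symmetry gives $\mathsf A_t(b,a)$, and R8 applies.

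For rule (3), R1, R5 and R7 give $\mathsf A_t(a,b)$. For every $Y\ni a$ we have $\mathsf F(b,Y,c)$ by R1 and $\mathsf A_t(c,Y)$ by R2. Then R6 gives $\mathsf B_t(b,Y)$, and R7 gives $\mathsf B_t(b,a)$. □

### 4.3 Size of the Model

**Theorem 2.** *There is a network of size $O(n^{7/2}\sqrt{\log n})$ that decides the compatibility of triples and fans. When it does not fail, its lower bounds are the matrix of a supertree.*

*Proof.* Correctness follows from Lemmas 1, 4 and 5. Apart from R1, the rules for date $t$ have size $O(n^2|\mathcal Y_t|)$. The rules R1 for one family have size $O(n^2\sum_Y|Y|)$. At most $2n/L$ dates have $L_t=L$. Summing over powers of two, the total size is of order
$$\sum_{L\le\Lambda}\Big(\frac nL\,n^2L^2\log n+n^3L\log n\Big)+n^3+\sum_{L>\Lambda}\frac nL\,n^3=O\Big(n^3\Lambda\log n+\frac{n^4}{\Lambda}\Big).$$
Substituting the value of $\Lambda$ gives the bound. □

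## 5. Optimality of the Exponent

We now prove a lower bound for all networks. Given a network that is too small, and that refutes every copy of a certain incompatible set, we construct a tree whose own triples it also refutes.

The plan is as follows. A copy of the incompatible set can be displayed except for one triple, its *defect*. Only a few gates depend on the identity of all three species in a given defect. When a refutation passes beyond such a gate, we replace the copy by another that derives the same atom and has its defect elsewhere. Each replacement uses one level of the tree. With $m$ gates we need about $m/n^3$ levels, and about $m/n^3$ species on each level to supply the replacements. There are enough species if $(m/n^3)^2\ll n$.

The use of sunflowers comes from Razborov (1985). Replacing each variable of a small contradiction by a block of choices is familiar from lifting theorems (Garg, Göös, Kamath, & Sokolov, 2018).

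Fix $0<\varepsilon<1/2$, and define the constants
$$K=\lceil8/\varepsilon\rceil,\qquad k=2K+6,\qquad s=k(k-1).$$
Throughout this section $n$ is sufficiently large in terms of $\varepsilon$.

### 5.1 An Incompatible Template

The template has $k$ *legs*, indexed by $p\in\mathbb Z_k$. Leg $p$ has *positions* $u_{p,0},\dots,u_{p,k-2}$, of which $u_{p,0}$ is its *tip*. All legs end at one fixed species $z$, and we write $u_{p,k-1}=z$. The *constraints* of the template are the triples
$$C_{p,j}=(u_{p,j-1}\,u_{p,j})\,u_{p+j,0}\qquad(p\in\mathbb Z_k,\ 1\le j\le k-1).$$
There are $s$ positions and $s$ constraints. A constraint is *inner* if $2\le j\le k-2$.

Assign disjoint blocks of $\nu=\lfloor(n-1)/s\rfloor$ species, other than $z$, to the positions. A *copy* $\varphi$ is a set consisting of one species from each block. Let $I(\varphi)$ be the set of triples obtained by substituting these species into the constraints, and let $\mu$ be the uniform probability measure on copies. A triple obtained from an inner constraint is an *inner triple*. It is determined by its three species, and we identify it with that set.

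Every $I(\varphi)$ is incompatible. In a tree displaying it, consecutive species on a leg would lie below the same child of the mrca of $\varphi\cup\{z\}$. Since the legs meet at $z$, all these species would lie below one child, which is impossible.

We next describe the trees. Let $D$ be a positive integer, to be fixed in Section 5.2, and put $\alpha=D+3$ and $\beta=D+4$. A *colouring* $x$ gives each species in a block a colour from $\{0,\dots,\beta\}$, and has $x(z)=\infty$.

The tree $T_x$ has a path $y_0,\dots,y_\beta$ descending from its root, with $z$ attached to $y_\beta$. For each leg and each colour $t$, the species of that leg with colour $t$, if any, form a separate subtree attached to $y_t$. Any remaining species are attached to the root, and nodes with one child are suppressed. A triple $(ab)c\in I(\varphi)$ is displayed by $T_x$ whenever
$$x(a)=x(b)\quad\text{or}\quad x(c)<\min(x(a),x(b)).\tag{5}$$

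An inner constraint $C_{p,j}$, or a triple obtained from it, is *$\ell$-coloured* if $u_{p,j-1}$, $u_{p,j}$ and $u_{p+j,0}$ have the colours $\ell$, $\beta$ and $\alpha$ respectively. The next lemma moves a defect while keeping any two of its colours.

**Lemma 6.** *Let $C$ be an inner constraint and $J$ a proper subset of its positions. There are $K$ inner constraints with pairwise disjoint positions, called the* successors *of $(C,J)$, with the following property. For each successor $C'$ and each $0\le\ell\le D$, the positions can be coloured from $\{\ell,\ell+1,\alpha,\beta\}$ so that*

1. *the colours on $J$ agree with the $(\ell+1)$-colouring of $C$;*
2. *$C'$ is $\ell$-coloured; and*
3. *every constraint other than $C'$ satisfies (5).*

*Proof.* Write $C=C_{p,j}=(ab)c$, with $a=u_{p,j-1}$. Put $e=j$ if $c\notin J$. Otherwise put $e=j+1$ if $b\notin J$, and $e=j-1$ in the remaining case $J=\{b,c\}$. Let $q=p+e$. Since $1\le e\le k-1$, we have $q\ne p$.

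Consider the constraints $C_{q,i}$ with $i$ even, $2\le i\le k-2$ and $q+i\notin\{p,p+j\}$. Their positions are pairwise disjoint, and there are at least $K$ of them. Take $K$ of these as the successors, and let $C'=C_{q,i}$ be one.

To *cut a leg at $f$ with colour $t$* is to give its first $f$ positions colour $t$ and its other positions colour $\beta$. Cut leg $q$ at $i$ with colour $\ell$. Cut every other leg $p'$ at $q-p'\in\{1,\dots,k-1\}$, with colour $\ell+1$ if $p'=p$ and with colour $\alpha$ otherwise.

Property 2 holds because $q+i\notin\{p,q\}$. Leg $p$ is cut at $e$, and the tip $c$ has colour $\alpha$ unless $e=j$. This gives property 1 in each of the three cases.

For property 3, a constraint away from a cut either pairs two equal colours, or pairs a position of colour $\beta$ with $z$. In the second case (5) holds because every tip has colour at most $\alpha$. At the cut of a leg other than $q$, the third position is the tip of $q$. Its colour $\ell$ is smaller than the other two. □

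### 5.2 The Triples Remembered by a Gate

From now on, suppose that a network in normal form has at most $m=n^{7/2-\varepsilon}$ gates and derives $\bot$ from every $I(\varphi)$. Put
$$r=\lceil\log^2n\rceil,\qquad w=rs,\qquad\rho=6w^3,\qquad N=\lceil n^\varepsilon\rceil,\qquad D=\lceil8\rho m/\nu^3\rceil .$$
Then $D$ is $n^{1/2-\varepsilon}$ up to polylogarithmic factors, and so
$$3\rho(w+1)mD/\nu^4=o(1),\qquad wND^2/\nu=o(1).\tag{6}$$

**Definition 5.** *A set $F$ of copies is* spread around *a set $J$ of species if, for every set $B$ of at most $w$ species disjoint from $J$,*
$$\mu\{\varphi\in F: J\subseteq\varphi,\ \varphi\cap B=\emptyset\}\ge\nu^{-4}.$$

A random copy contains four given species with probability at most $\nu^{-4}$. So if $F$ is not spread around an inner triple $\tau$, then
$$\mu\{\varphi\in F:\tau\subseteq\varphi\}\le(w+1)\nu^{-4}.\tag{7}$$

For each copy $\varphi$ fix a *derivation*. This lists $cl(I(\varphi))$ without repetition, beginning with $I(\varphi)$, so that each gate is the head of a rule whose premises come earlier.

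For each *level* $\ell=0,\dots,D$ we will define a set $\mathcal L_\ell$ of *live* copies, and a prefix $P_\ell(\varphi)$ of the derivation of each live copy. These determine, for each gate $g$, the set
$$F_\ell(g)=\{\varphi\in\mathcal L_\ell: g\in P_\ell(\varphi)\}.$$

They also determine the sets $R_\ell(g)$ of *remembered* triples. For an input $g$, let $R_\ell(g)=\{g\}$ if $g$ is an inner triple, and $R_\ell(g)=\emptyset$ otherwise. For a gate $g$, put $R_{-1}(g)=\emptyset$, and let $R_\ell(g)$ consist of the inner triples $\tau$ such that

- $F_\ell(g)$ is spread around $\tau$; and
- either $\tau\in R_{\ell-1}(g)$, or $F_\ell(g)$ is spread around no proper subset of $\tau$.

We use the sunflower lemma (Erdős & Rado, 1960). Among more than $6w^3$ distinct sets of size three, there are $w+1$ whose pairwise intersections all equal one set, called their *kernel*.

**Lemma 7.** *Whatever the sets $F_\ell(g)$ are, $|R_\ell(g)|\le\rho$.*

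*Proof.* Otherwise $g$ is a gate, and $R_\ell(g)$ contains $w+1$ triples with a kernel $J$. Let $\ell'$ be the least level for which they all belong to $R_{\ell'}(g)$. Any set of at most $w$ species disjoint from $J$ is disjoint from one of these triples. Since $F_{\ell'}(g)$ is spread around each triple, it is spread around $J$. But $J$ is a proper subset of each triple, so they all belong to $R_{\ell'-1}(g)$. This contradicts the choice of $\ell'$. □

For a gate $g$, define
$$Q_\ell(g)=\bigcup_{h\in pre(g)}R_\ell(h),\qquad E_{\ell+1}(g)=R_\ell(g)\cup Q_\ell(g).$$
These sets have at most $2\rho$ and $3\rho$ members. The triples in $E_{\ell+1}(g)$ will be the defects that $g$ may fail to tolerate at level $\ell+1$.

### 5.3 Constructing the Levels

There are too few species to prepare a replacement for every possible defect. We therefore use a small set $\Sigma_\ell$ of defects at each level.

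A *request of level $\ell$* is a tuple $(g,C,J)$. Here $g$ is a gate, $C$ is an inner constraint, $J$ is a proper subset of a triple obtained from $C$, and $F_\ell(g)$ is spread around $J$. Its successors are those given by Lemma 6 for $C$ and the positions of $J$.

**Lemma 8.** *Let $\ell\ge1$, and suppose the sets $F_\ell(g)$ and $R_{\ell-1}(g)$ are given. There is a set $\Sigma_\ell$ of inner triples with these properties.*

1. *At most $ND$ pairs $(\tau,g)$ satisfy $\tau\in\Sigma_\ell\cap Q_{\ell-1}(g)$.*
2. *For every request $(g,C,J)$ of level $\ell$ there are $r$ copies in $F_\ell(g)$ that contain $J$ and are pairwise disjoint outside $J$. Each of them contains a triple of $\Sigma_\ell\setminus E_\ell(g)$ that is obtained from a successor.*

*Proof.* For each inner constraint, draw $N$ of its $\nu^3$ triples independently and uniformly. The expected number of pairs in property 1 is at most $2\rho mN/\nu^3\le ND/4$. So property 1 holds with probability at least $3/4$.

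Fix a request $(g,C,J)$ and a set $B$ of at most $w$ species disjoint from $J$. Let $H$ be the set of copies in $F_\ell(g)$ that contain $J$ and avoid $B$, so that $\mu(H)\ge\nu^{-4}$. The $K$ successors have disjoint positions, so $\mu(H)$ is at most the product of the densities of the projections of $H$ onto them. One projection therefore has density at least $\nu^{-4/K}\ge n^{-\varepsilon/2}$.

Deleting $E_\ell(g)$ leaves at least half of this projection. The sample misses what remains with probability at most $\exp(-n^{\varepsilon/2}/2)$. There are only $\exp(O(\log^3n))$ choices of $(g,C,J,B)$. So with probability $1-o(1)$, every such $H$ has a member containing a triple of the required kind.

Take a sample for which this and property 1 both hold. Choose the $r$ copies one at a time, letting $B$ be the species outside $J$ that have been used so far. □

We call these $r$ copies the *candidates* of the request.

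Initially every copy is live, $P_0(\varphi)=I(\varphi)$, and $W_{-1}=\emptyset$. For $\ell=0,\dots,D-1$ perform the steps in Figure 2.

| Step | Action |
|---|---|
| S1 | Delete from $\mathcal L_\ell$ every copy that, for some gate $g$, lies in $F_\ell(g)$ and contains a triple of $R_{\ell-1}(g)\cup Q_\ell(g)$ around which $F_\ell(g)$ is not spread. |
| S2 | Also delete every copy that meets $W_{\ell-1}$. The remaining copies form $\mathcal L_{\ell+1}$. |
| S3 | For $\varphi\in\mathcal L_{\ell+1}$, find the first gate $g$ after $P_\ell(\varphi)$ for which some $h\in pre(g)\cap P_\ell(\varphi)$ has a triple of $\varphi$ in $R_\ell(h)$. Say that $\varphi$ *stalls* at $g$, and let $P_{\ell+1}(\varphi)$ be the prefix ending with $g$. If there is no such gate, let $P_{\ell+1}(\varphi)$ be the whole derivation. |
| S4 | Choose $\Sigma_{\ell+1}$ by Lemma 8. |
| S5 | Consider each gate $g$ and each $\tau\in\Sigma_{\ell+1}\cap Q_\ell(g)$. If $F_\ell(g)$ is spread around some proper subset of $\tau$, fix one such subset $J$ and *issue* the request $(g,C,J)$ of level $\ell$, where $C$ is the constraint of $\tau$. |
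| S6 | Let $W_\ell$ be the union of the sets $\varphi\setminus J$, over all issued requests $(g,C,J)$ of level $\ell$ and all their candidates $\varphi$. |

Figure 2: Passing from level $\ell$ to level $\ell+1$. The sets $\mathcal L_\ell$ and $F_\ell(g)$ keep their original values throughout.

There are no requests of level 0, because $F_0(g)$ is empty for every gate. At most $ND$ requests are issued at each later level, and so $|W_\ell|\le wND$.

**Lemma 9.** *$F_D(\bot)$ is spread around the empty set.*

*Proof.* By (7), step S1 deletes measure at most $3\rho(w+1)m/\nu^4$ at each level. Step S2 deletes at most $wND/\nu$. By (6), $\mu(\mathcal L_D)=1-o(1)$.

Suppose $\varphi\in\mathcal L_D$ stalls at $g$ in passing from level $\ell$, because of an atom $h$ and a triple $\tau\in R_\ell(h)$. We claim that $\tau\in R_{D-1}(h)$. This is clear if $h$ is an input. Otherwise, let $\ell<\ell'\le D-1$ and assume $\tau\in R_{\ell'-1}(h)$. The copy $\varphi$ lies in $F_{\ell'}(h)$ and survives S1, so $F_{\ell'}(h)$ is spread around $\tau$. Hence $\tau\in R_{\ell'}(h)$, and the claim follows by induction. In particular, $\varphi$ contains a triple of $Q_{D-1}(g)$.

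If $\varphi\in\mathcal L_D$ and $\bot\notin P_D(\varphi)$, then $\varphi$ has stalled at $D$ different gates. For a random copy, the expected number of gates $g$ such that it contains a triple of $Q_{D-1}(g)$ is at most $2\rho m/\nu^3\le D/4$. Markov's inequality now gives $\mu(F_D(\bot))\ge3/4-o(1)$. Avoiding $w$ species costs measure at most $w/\nu=o(1)$. □

We can therefore issue one final request $(\bot,C,\emptyset)$ of level $D$, with any inner constraint $C$. Let $W_D$ be the union of its candidates.

### 5.4 Constructing the Tree

Each candidate of an issued request of level $\ell$ comes with a triple from Lemma 8, and hence with a successor. Lemma 6, applied to this successor and to $\ell$, prescribes a colour for each species of the candidate. Call a candidate of $(g,C,J)$ *successful* under $x$ if all its species outside $J$ have their prescribed colours.

**Lemma 10.** *There is a colouring $x$ under which every issued request has a successful candidate.*

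*Proof.* By S2, the copies in $\mathcal L_\ell$ avoid $W_{\ell'}$ for all $\ell'\le\ell-2$. So a species belongs to at most two of the sets $W_\ell$, and their indices are consecutive. If its least index is $\ell$, colour it uniformly and independently from $\{\ell,\ell+1,\ell+2,\alpha,\beta\}$. Give all other species in blocks the colour $\beta$.

A species in $W_\ell$ then receives each of the colours $\ell,\ell+1,\alpha,\beta$ with probability $1/5$. The candidates of one request are disjoint outside $J$, so they succeed independently, each with probability at least $5^{-s}$. There are at most $ND^2+1\le n$ issued requests, and $n(1-5^{-s})^r<1$. □

Fix this colouring, and let $I_x$ be the set of all triples displayed by $T_x$. Call an atom *true* if it lies in $cl(I_x)$, and *false* otherwise. A copy $\varphi$ is *$\ell$-good with defect $\tau$* if $\tau\in I(\varphi)\cap\Sigma_\ell$ is $\ell$-coloured and $I(\varphi)\setminus\{\tau\}\subseteq I_x$.

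**Lemma 11.** *Let $(g,C,J)$ be an issued request of level $\ell$. If $x$ agrees on $J$ with the $(\ell+1)$-colouring of $C$, then $g$ is true.*

*Proof.* We use induction on the level. There is nothing to prove at level 0. Assume the statement for level $\ell$, and consider an issued request $(g,C,J)$ of level $\ell+1$ that satisfies the hypothesis.

Let $\varphi$ be a successful candidate. All its species have their prescribed colours: those in $J$ by hypothesis, and the rest by success. By Lemmas 6 and 8, $\varphi$ lies in $F_{\ell+1}(g)$ and is $(\ell+1)$-good with a defect $\tau\notin E_{\ell+1}(g)$.

We first show that
$$\tau\in R_\ell(h)\quad\text{for every false atom }h\in P_\ell(\varphi).\tag{8}$$
Suppose $h$ is the first counterexample in the derivation. It is not an input, since the only input in $I(\varphi)$ that can be false is $\tau$ itself. So the rule that derives $h$ has a false premise, which comes earlier. By the choice of $h$ we obtain $\tau\in Q_\ell(h)$.

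The copy $\varphi$ lies in $F_\ell(h)$ and survives S1, so $F_\ell(h)$ is spread around $\tau$. Since $\tau\notin R_\ell(h)$, it is also spread around a proper subset of $\tau$. As $\tau\in\Sigma_{\ell+1}$, step S5 issued a request $(h,C',J')$ of level $\ell$, where $C'$ is the constraint of $\tau$ and $J'\subset\tau$. The triple $\tau$ is $(\ell+1)$-coloured, so the inductive hypothesis makes $h$ true. This contradiction proves (8).

Now suppose $g$ is false. If $g\in P_\ell(\varphi)$, then (8) gives $\tau\in R_\ell(g)\subseteq E_{\ell+1}(g)$, a contradiction.

Otherwise, let $g'$ be the first false atom in $P_{\ell+1}(\varphi)\setminus P_\ell(\varphi)$. It is a gate, and the rule that derives it has a false premise $h$. This premise must lie in $P_\ell(\varphi)$, so $\tau\in R_\ell(h)$ by (8). By S3, the prefix $P_{\ell+1}(\varphi)$ cannot extend beyond $g'$. Hence $g=g'$ and $\tau\in Q_\ell(g)\subseteq E_{\ell+1}(g)$, again a contradiction. □

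**Theorem 3.** *For every $\varepsilon>0$ there is a constant $s$ with the following property. Any network on $n$ species that derives $\bot$ from every incompatible set of at most $s$ triples, and from no compatible set of triples, has size $\Omega(n^{7/2-\varepsilon})$.*

*Proof.* We may assume $\varepsilon<1/2$. If $n$ is large and the normal form has at most $n^{7/2-\varepsilon}$ gates, the construction above applies. The final request has $J=\emptyset$, so Lemma 11 gives $\bot\in cl(I_x)$. But $I_x$ is displayed by $T_x$, and is therefore compatible. □

### 5.5 Consequences

**Corollary 1.** *The smallest network that decides compatibility on $n$ species has size $n^{7/2+o(1)}$, with or without fans. The same holds for the smallest CNF formula on which unit propagation fails exactly when the inputs asserted to be true are incompatible.*

*Proof.* Combine Theorems 2 and 3 with the translations in Section 2.1. □

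**Corollary 2.** *The smallest acyclic monotone Boolean circuit that recognises the incompatible sets of triples on $n$ species has size $n^{7/2+o(1)}$.*

*Proof.* A monotone circuit is a network, which gives the lower bound.

For the upper bound, apply R1 and initialise the atoms $\mathsf G_1$. For each date $t$ in turn, apply R4, R7, R8 and R9 once, and then make $\lceil\log_2n\rceil$ rounds of R2, R3, R7, R8 and R9. Output the disjunction of the atoms $\mathsf G_n$. This schedule is an acyclic circuit, larger than the network by a factor $O(\log n)$. By Lemma 4 it accepts no compatible set.

If $I$ is incompatible, some set $S$ of at least two species is connected by the edges $ab$ for which $(ab)c\in I$ and $a,b,c\in S$ (Aho et al., 1981). Suppose $\mathsf G_t$ has been derived for all pairs in $S$. The first pass derives $\mathsf G_{t+1}$ on these edges, and each round doubles the length of the paths that are covered. By induction on $t$, the circuit accepts $I$. □

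## 6. Conclusion

A fixed system of propagation rules needs size $n^{7/2+o(1)}$ to solve the supertree problem, whereas propagating the ultrametric matrix needs $\Theta(n^4)$. Both bounds on the exponent $7/2$ come from trees with about $\sqrt n$ levels and about $\sqrt n$ species on each. Narrower levels can be handled by cover-free families, and a tree has room for only a few wider ones along any path.

These results concern the size of a model. They do not bound the running time of a specialised propagator that generates inferences on demand, or of an algorithm that uses the absence of a triple. We make no claim of practical speed for the model of Section 4. Its dates are determined by subtree sizes, so prescribed divergence dates cannot simply be posted on them. The smallest network for deciding compatibility with such dates remains to be determined.
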